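# The Cost of Long Horizons for Policies Associated With Causal Pathways

Claude

*Autonomous unpublished manuscript*

## Abstract

A path-specific policy chooses treatments to optimize their direct effect while a mediator, such as adherence, behaves as it would under a reference treatment. A trial that only assigns treatments cannot follow such a policy, and the weights that correct for this grow exponentially with the number $K$ of stages. We determine how many patients are needed when the dynamics are time-homogeneous. The state space is arbitrary, and we assume neither mixing nor long-run overlap.

The answer is governed by the number $r$ of messages that one transition can carry without error. Without hidden confounding, the sample size is polynomial in $K$ if $r$ is finite, and exponential otherwise. We find the minimax exponents in both the horizon and the sample size. With bounded transition densities, $K^{r+o(1)}$ patients are necessary and sufficient to learn a near-optimal policy. With an unrestricted hidden common cause of the outcomes, consistent evaluation of a stationary policy takes $\exp(K^{\chi+o(1)})$ patients, where $\chi=\max\{1/2,\ r/(r+2)\}$. No adaptive trial improves either of these two rates.

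## 1 INTRODUCTION

A drug for a chronic disease affects health through its chemistry and through the patient's willingness to take it. Nabi, Kanki and Shpitser (2018) proposed optimizing the first pathway while holding the second at the behavior induced by a reference drug. They identified the value of such policies in a longitudinal model with a hidden common cause of the outcomes, and gave several estimators. Shpitser and Sherman (2018) developed the general identification theory.

Treatment for HIV continues for years, so it matters how the required amount of data grows with the number of decisions. An ordinary policy can be evaluated to accuracy $\varepsilon$ by giving it to $O(\varepsilon^{-2})$ patients, whatever the horizon. A path-specific policy cannot, because patients adhere to the drug they actually receive. If each stage contributes a weight of at most $\Lambda$, the direct argument guarantees only that about $\Lambda^K$ patients suffice.

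We find the true growth rate for time-homogeneous dynamics. Our main tool shows that everything a noisy chain does in $K$ stages is already visible in its first few stages, at a polynomial cost in probability. This holds even if the chain has irreversible transitions and never mixes.

Efficient estimators of longitudinal mediation effects at a fixed horizon were given by Zheng and van der Laan (2017) and Ou, He and Nabi (2026). Shrivastava et al. (2026) study adaptive experiments with a single decision. For long horizons, Ge et al. (2023) use ratios of stationary distributions, following Liu et al. (2018) and Kallus and Uehara (2022). Such methods need these ratios to be well behaved.

The closest results concern off-policy evaluation. Mehrabi and Wager (2024) obtain minimax rates from one-step overlap and uniform mixing. Our exponent $\beta$, and the change of rate at $\beta=1/2$, have the form found there, but our coefficient $\alpha$ can vanish for chains that do not mix. Hu and Wager (2023) allow hidden states, also under mixing, which a permanent hidden cause violates. Xiao et al. (2022) give exponential lower bounds for passively collected data in finite models. Sekhari et al. (2021) extrapolate from short trajectories in low-rank models using the Cayley–Hamilton theorem. We carry their idea to kernels of infinite rank and obtain sharp exponents.

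Section 2 defines the model, and Section 3 gives the overlap inequality. Section 4 states the statistical results, Section 5 gives examples, and Section 6 concludes. Background on determinants and all proofs of theorems are in the Appendix.

## 2 NOTATIONS AND PRELIMINARIES

We observe $n$ independent patients for $K\ge2$ stages. A record is $W_0,A_1,M_1,W_1,\dots,A_K,M_K,W_K$, and $H_i$ is the history before $A_i$. Treatments $A_i$ are binary, and adherence $M_i$ takes finitely many values. The health state $W_i$ lies in a standard Borel space $\mathfrak X$ or equals an absorbing failure state $\dagger$. Functions on $\mathfrak X$ are set to zero at $\dagger$. The outcome is $y(W_K)$ for a known $y:\mathfrak X\to[0,1]$.

A hidden variable $U$, with any distribution, affects the health states only. Given $U=u$ and the past,
$$W_0\sim\nu_u,\quad A_i\sim\pi_i(\cdot\mid H_i),\quad M_i\sim g(\cdot\mid W_{i-1},A_i),\quad W_i\sim f_u(\cdot\mid W_{i-1},A_i,M_i).$$
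This is the time-homogeneous Markov submodel of the model of Nabi et al. (2018). We call it *unconfounded* if $U$ is constant.

### Responses To Path-Specific Policies

The reference treatment is $0$. For a policy $d$, let $\tilde{\mathbb E}^d$ denote expectation when $A_i=d_i(H_i)$, $M_i\sim g(\cdot\mid W_{i-1},0)$, and $f_u$ is unchanged. The path-specific value is
$$V(d)=\tilde{\mathbb E}^d[y(W_K)],$$
and the regret of $d$ is $\sup_{d'}V(d')-V(d)$. A policy is *stationary* if $d_i(H_i)=d(W_{i-1})$.

A *trial* may choose each treatment using all the data collected so far, but it cannot set adherence.

### Overlap And Noise

We assume overlap for one step at a time.

**(P)** For all $i,a,m$, we have $\pi_i(a\mid H_i)\,g(m\mid W_{i-1},a)\ge g(m\mid W_{i-1},0)/\Lambda$.

Summing over $a$ and $m$ shows that $\Lambda\ge2$. Write $v=(w,a,m)$ for an input of the transition kernel. We impose two conditions on each $f=f_u$, with common constants $\alpha\in[0,1)$, $B<\infty$, $\kappa>0$ and integer $r\ge1$.

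**(D)** Some measure $\mu$ on $\mathfrak X$ of mass at most $B$ satisfies $f(E\mid v)\le\mu(E)+\alpha$ for all $v$ and all measurable $E\subseteq\mathfrak X$.

**(S)** There are no disjoint sets $E_0,\dots,E_r\subseteq\mathfrak X$ and inputs $v_0,\dots,v_r$ with $f(E_j\mid v_j)>1-\kappa$ for every $j$.

Condition (S) says that one transition cannot carry $r+1$ messages almost perfectly. Condition (D) is a form of Doeblin's condition, classically used to prove quasi-compactness (Yosida and Kakutani, 1941). Densities bounded with respect to a finite measure give $\alpha=0$. The proof of Theorem 4 shows that (S) implies (D) for some $\alpha<1$. Define
$$\beta=\frac{\log(1/\alpha)}{\log(\Lambda/\alpha)},\qquad\text{with }\beta=1\text{ if }\alpha=0 .$$

Positive constants $c,C$ depend only on $\Lambda,\alpha,B,\kappa,r$ and on any free exponent in the statement. In lower bounds we assume $\Lambda>2$, $B\ge r+1$ and $\kappa\le(1-\alpha)/2$.

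Observed baseline covariates may enter every kernel and policy. Conditions (D) and (S) are then imposed for each covariate value, and the proof of Theorem 1 conditions on the covariates together with $U$.

## 3 FROM ONE-STEP TO LONG-RUN OVERLAP

**Theorem 1.** *Assume (P), (D) and (S), and let $0<b<\beta$. For every policy $d$ and every measurable $h:\mathfrak X\to[0,1]$,*
$$\sum_{t<K}\tilde{\mathbb E}^d[h(W_t)]\ \le\ C\,K^r\Big(\max_{t<K}\mathbb E[h(W_t)]\Big)^b .$$

Thus a set of states that matters in the counterfactual world has at least polynomially small probability in the data. The theorem allows hidden confounding and history-dependent policies. When $g$ does not depend on treatment, it is a statement about ordinary off-policy learning.

## 4 LEARNING OPTIMAL PATH-SPECIFIC POLICIES

### Backwards Induction

Consider the unconfounded model. Given fitted kernels $(\hat g,\hat f)$, let $\hat d$ be the optimal path-specific policy of the fitted model, computed by backwards induction. Let $\Delta$ be the squared Hellinger distance between the laws of one record under $(\hat g,\hat f)$ and $(g,f)$, both with the true $\nu$ and $\pi$. We use the normalization $\mathrm H^2(p,q)=1-\int\sqrt{pq}$.

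**Theorem 2.** *Suppose the true model is unconfounded and satisfies (P), (D) and (S). Let $0<b<\beta$ with $b\ne1/2$. Then*
$$\operatorname{regret}(\hat d)\le C\,(K^{r/b}\Delta)^{\min\{b,1/2\}} .$$
*In particular, maximum likelihood over a finite class $\mathcal M$ containing $(g,f)$ gives*
$$\mathbb E\operatorname{regret}(\hat d)\le C\left(\frac{K^{r/b}\,(1+\log|\mathcal M|)}{n}\right)^{\min\{b,1/2\}} .$$

The first bound applies to any parametric or nonparametric estimator with a Hellinger guarantee. The exponents in the second cannot be improved.

**Theorem 3.** *Let $K\ge C$ and $n\le e^{cK}$. There are two unconfounded models satisfying (P), (D) and (S), with $\pi\equiv1/2$ and the same $g$, such that every method has expected regret at least*
$$c\,\min\left\{1,\frac{K^{r/\beta}}n\right\}^{\min\{\beta,1/2\}}$$
*in one of them. The same holds for arbitrary trials, with $\Lambda/2$ in place of $\Lambda$ in the definition of $\beta$.*

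For a small fixed regret and $\log|\mathcal M|=K^{o(1)}$, the minimax sample size is therefore $K^{r/\beta+o(1)}$. If $\alpha=0$, it is $K^{r+o(1)}$ both for observational studies and for adaptive trials.

### Polynomial Or Exponential

Let $\mathcal F$ be any family of probability laws on $\mathfrak X$. A model *has noise in $\mathcal F$* if each $f(\cdot\mid v)$, restricted to $\mathfrak X$, is a multiple of a member of $\mathcal F$. Put
$$p_k=\sup\ \min_{1\le j\le k}F_j(E_j),$$
where the supremum is over $F_j\in\mathcal F$ and disjoint sets $E_j$.

**Theorem 4.**

*(a) If $p_{r+1}<1$, all models with noise in $\mathcal F$ satisfy (S), and (D) for any $\alpha\in(\inf_kp_k,1)$, with common constants. Hence Theorem 2 gives a polynomial sample size.*

*(b) If $p_k=1$ for all $k$, then for $K\ge3$ there are two unconfounded models with noise in $\mathcal F$, satisfying (P), in one of which every method has expected regret at least $1/8$ whenever $n\le\Lambda^{K-1}/4$. For trials, replace $\Lambda$ by $\Lambda/2$.*

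### Value Search With A Hidden Common Cause

Now let $U$ be unrestricted, and suppose that $\pi$ and $g$ are known. For a stationary policy $d$, let $\hat V_t$ be the sample mean of
$$y(W_t)\prod_{i=1}^t\frac{\mathbb I\{A_i=d(W_{i-1})\}\;g(M_i\mid W_{i-1},0)}{\pi_i(A_i\mid H_i)\;g(M_i\mid W_{i-1},A_i)} .$$
This is the weighted estimator of the value at horizon $t$. We combine short horizons linearly, with no model for $U$ or $f_u$. Let
$$\chi=\max\Big\{\frac12,\ \frac r{r+2}\Big\}.$$

**Theorem 5.** *Fix $\eta>0$, and consider all models satisfying (P), (D) and (S). For all large $K$ the following hold.*

*(a) There are real numbers $c_t$, depending only on $K$, $\eta$ and the constants, such that $\sum_{t\le\min\{K,K^{\chi+\eta}\}}c_t\hat V_t$ estimates $V(d)$ with root mean squared error at most $2/K$, for every stationary $d$, whenever $n\ge\exp(K^{\chi+\eta})$.*

*(b) If $n\le\exp(K^{\chi-\eta})$, then for every trial, every estimator of the value of $d\equiv1$ has expected absolute error at least $c$ in some model.*

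Maximizing the estimator in (a) over a finite set of stationary policies gives a multi-stage value search. By Hoeffding's inequality, the sample size grows only by a factor logarithmic in the size of the set.

The exponent has a geometric origin. Near $1$, the eigenvalues of $r$-state chains lie in the corner of a regular $r$-gon (Dmitriev and Dynkin, 1946). We show that (S) forces the same corner on any state space. Approximating $z^K$ in that corner requires degree $K^{\chi+o(1)}$. For real eigenvalues this is the square-root law of Newman and Rivlin (1976).

## 5 EXAMPLES

**Disease stage and biomarkers.** Let $W_i$ consist of a label with $r$ values and a vector of biomarkers. Given the input and the new label, the biomarkers are Gaussian with a bounded mean and a fixed nonsingular covariance. Label changes may be irreversible or arbitrarily rare.

The envelope of the densities is integrable, so (D) holds with $\alpha=0$. Two laws with the same label overlap uniformly, so (S) holds. For the class with $\alpha=0$, the minimax sample sizes are as follows, up to $o(1)$ in each power of $K$.

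| $r$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Learning, unconfounded | $K$ | $K^2$ | $K^3$ | $K^4$ |
| Evaluation, hidden $U$ | $e^{K^{1/2}}$ | $e^{K^{1/2}}$ | $e^{K^{3/5}}$ | $e^{K^{2/3}}$ |

**Finite Shannon capacity.** Suppose $\mathrm{KL}(F\,\|\,F_*)\le I$ for one law $F_*$ and all $F\in\mathcal F$. Fano's inequality gives $p_k\log k\le I+\log2$, and $p_k<1$ when $k>e^I$. By Theorems 2 and 4, $K^{\lfloor e^I\rfloor+o(1)}$ patients suffice in the unconfounded model.

The models built for Theorem 3 with $\alpha=0$ satisfy this condition with $I=\log r+1/K$. To see this, give $F_*$ mass $1/(2K)$ at the state $\star$ and spread the rest evenly over the $r$ bases. So the exponent $\lfloor e^I\rfloor$ is exact whenever $e^I$ is not an integer.

## 6 CONCLUSIONS

Under time-homogeneous dynamics, the cost of a long horizon is set by how much the health state can retain from one visit to the next. A permanent hidden cause raises that cost from polynomial to stretched exponential.

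Homogeneity cannot simply be dropped. Stage-specific kernels supply the clock used in Theorem 4(b) even when there is a single live state. Our bounds determine exponents and leave lower-order factors open. Under hidden confounding, the upper bound covers stationary policies with known weights. The rate for learning an optimal history-dependent policy in that setting remains open.

## Appendix

### A: Regularized Determinants

Let $T$ be a Hilbert–Schmidt operator with Hilbert–Schmidt norm $\|T\|_2$. List its nonzero eigenvalues $\lambda_j$ with algebraic multiplicity, and put $\det_2(I-T)=\prod_j(1-\lambda_j)e^{\lambda_j}$. We use three classical facts (Dunford and Schwartz, 1963, §XI.6; Simon, 2005, Chapter 9).

1. $\sum_j|\lambda_j|^2\le\|T\|_2^2$ and $|\det_2(I-T)|\le e^{\|T\|_2^2/2}$.
2. *Carleman's inequality.* If $\det_2(I-T)\ne0$, then $I-T$ is invertible and $|\det_2(I-T)|\,\|(I-T)^{-1}\|\le e^{(1+\|T\|_2^2)/2}$.
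3. If $T(z)$ is analytic in the norm $\|\cdot\|_2$, then $\det_2(I-T(z))$ is analytic.

### B: Proofs

Let $\mathcal Q$ be the class of sub-Markov kernels on standard Borel spaces whose rows satisfy (D) and (S). They act on bounded measurable complex functions, with the supremum norm. For every stationary $d$ and every $u$, the kernel
$$Q(w,\cdot)=\sum_m g(m\mid w,0)\,f_u(\cdot\mid w,d(w),m)\quad\text{on }\mathfrak X \tag{1}$$
belongs to $\mathcal Q$. Indeed, (D) is preserved by averaging, and an average exceeds $1-\kappa$ only if one of its terms does.

**Lemma 1.** *Let $Q_k\in\mathcal Q$, and let $e_k$ be uniformly bounded $\mathbb C^s$-valued functions with $\sup|Q_ke_k-\zeta e_k|\to0$, where $|\zeta|=1$. Suppose the closed convex hulls $\Pi_k$ of $\operatorname{range}(e_k)\cup\{0\}$ converge to $\Pi$ in Hausdorff distance. Then $\zeta\Pi=\Pi$, and $\Pi$ has at most $r$ nonzero extreme points.*

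*Proof:* Since $Q_ke_k(w)\in\Pi_k$, we have $\zeta\Pi\subseteq\Pi$. An isometry of a compact set into itself is onto, so equality holds. Along a subsequence, the closures of $\operatorname{range}(e_k)\cup\{0\}$ converge to a compact set with convex hull $\Pi$. This set contains the extreme points of $\Pi$.

Let $x\ne0$ be extreme. Then $x/\zeta$ is also extreme, so $e_k(w_k)\to x/\zeta$ for some points $w_k$. Push $Q_k(w_k,\cdot)$ forward by $e_k$, and put the missing mass at $0$. Every weak limit of these probability measures lives on $\Pi$ and has mean $x$, so it is the point mass at $x$. Hence $Q_k(w_k,e_k^{-1}(O))\to1$ for each open ball $O$ around $x$ that omits $0$. Disjoint balls around $r+1$ such points would contradict (S). ∎

**Lemma 2.** *Fix $\rho\in(\alpha,1)$. For each $Q\in\mathcal Q$ there is a function $\varphi$, analytic near the disc $|z|\le1/\rho$, with the following properties on that disc.*

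*(i) $\varphi(0)=1$ and $|\varphi|\le C$.*

*(ii) If $\varphi(z)=0$, then $1/z$ is an eigenvalue of $Q$. Otherwise $I-zQ$ is invertible and $|\varphi(z)|\,\|(I-zQ)^{-1}\|\le C$.*

*(iii) $|\varphi(\gamma)|\ge c(1-\gamma)^r$ for $0<\gamma<1$.*

*Proof:* Write $Q=Q'+Q''$, where $Q'(w,\cdot)=Q(w,\cdot)\wedge\mu$. Then $Q'$ has a jointly measurable $\mu$-density at most $1$, and $\|Q''\|\le\alpha$. Set
$$T(z)=\sum_{j\ge0}z^{j+1}(Q'')^jQ',\qquad\text{so that}\qquad I-zQ=(I-zQ'')(I-T(z)). \tag{2}$$
On the disc, $T(z)$ has a $\mu$-density bounded by $1/(\rho-\alpha)$. It is therefore an analytic family of Hilbert–Schmidt operators on $L^2(\mu)$ with $\|T(z)\|_2\le C$. It also maps $L^2(\mu)$ to bounded functions, with norm at most $C$.

Put $\varphi(z)=\det_2(I-T(z))$. Part (i) follows from Appendix A. If $\varphi(z)=0$, then $T(z)$ fixes a nonzero bounded function, which $I-zQ$ annihilates by (2). Otherwise, the identity $(I-T)^{-1}=I+T(I-T)^{-1}$ carries Carleman's inequality over to bounded functions. Together with (2), this proves (ii).

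For (iii), note that $T(\gamma)$ is a nonnegative kernel. Since $Q'1\le1-Q''1$, telescoping gives $T(\gamma)1\le\gamma$. So its eigenvalues have modulus at most $\gamma$.

We claim that for some $\delta>0$, independent of $Q$ and $\gamma$, at most $r$ of them lie within $\delta$ of $1$. If not, there are $Q_k$ and $\gamma_k$ such that $r+1$ eigenvalues of $T_k=T_k(\gamma_k)$ tend to $1$. Choose a corresponding invariant subspace of $L^2(\mu_k)$ of dimension $r+1$. Applying $T_k$ to it gives an invariant space of bounded functions with the same dimension and eigenvalues.

Take an Auerbach basis $e_k=(e_{k0},\dots,e_{kr})$ of this space, so that
$$\|e_{kj}\|=1,\qquad\Big\|\sum_ja_je_{kj}\Big\|\ge\max_j|a_j|. \tag{3}$$
In this basis, all powers of $T_k$ have entries bounded by $1$. A subsequential limit of these matrices is power-bounded and has all eigenvalues equal to $1$, so it is the identity. By (2), $\sup|\gamma_kQ_ke_k-e_k|\to0$.

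Apply Lemma 1 to $\gamma_kQ_k$ along a further subsequence. The limit $\Pi$ has at most $r$ nonzero extreme points, so it lies in a proper complex subspace of $\mathbb C^{r+1}$. This contradicts (3) and proves the claim.

Each eigenvalue within $\delta$ of $1$ contributes a factor of modulus at least $(1-\gamma)/e$ to $\varphi(\gamma)$. Every other eigenvalue $\lambda$ contributes at least $e^{-C|\lambda|^2}$, and $\sum|\lambda|^2\le C$. ∎

**Proof of Theorem 1.** Choose $\rho\in(\alpha,1)$ with $b=\log(1/\rho)/\log(\Lambda/\rho)$, and put $\gamma=1-1/K$. Condition on $U=u$.

The problem with reward $h$, discount $\gamma$ and two treatments has a stationary optimal policy, since its Bellman operator is a contraction. Let $Q$ be the kernel (1) of that policy. As $\gamma^K\ge1/4$, every policy $d$ satisfies
$$\sum_{t<K}\tilde{\mathbb E}^d[h(W_t)\mid u]\le4\,\nu_u(I-\gamma Q)^{-1}h .$$

By Lemma 2, $\Phi(z)=\varphi(z)\,\nu_u(I-zQ)^{-1}h$ is bounded by $C$ away from the zeros of $\varphi$. It therefore extends analytically to $|z|<1/\rho$. The Taylor coefficients satisfy
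$$|\varphi_k|,\ |\Phi_k|\le C\rho^k,\qquad\Phi_k=\sum_{j\le k}\varphi_{k-j}\,\nu_uQ^jh .$$
In the series for $\Phi(\gamma)$, use the identity for $k<N$ and the bound for $k\ge N$. Dividing by $\varphi(\gamma)$ gives
$$\nu_u(I-\gamma Q)^{-1}h\le CK^r\Big(\sum_{j<N}\nu_uQ^jh+\rho^N\Big).$$

By (P), $\nu_uQ^jh\le\Lambda^j\,\mathbb E[h(W_j)\mid u]$ for $j<K$. Put $x=\max_{t<K}\mathbb E[h(W_t)]$. Combining these inequalities and averaging over $u$, we obtain for $0\le N\le K$
$$\sum_{t<K}\tilde{\mathbb E}^d[h(W_t)]\le CK^r(\Lambda^Nx+\rho^N).$$
This also holds for $N>K$, because (P) bounds the left side by $\Lambda^Kx$. The same bound settles the case $x=0$. For $x>0$, take $N=\lceil\log(1/x)/\log(\Lambda/\rho)\rceil$. ∎

**Proof of Theorem 2.** Let $e(w)$ be the maximum over $a$ of the squared Hellinger distance between the joint laws $g(m\mid w,0)f(dw'\mid w,a,m)$ and $\hat g(m\mid w,0)\hat f(dw'\mid w,a,m)$.

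For any two laws $P,\hat P$ of a pair $(X,Z)$, the triangle inequality gives
$$\mathbb E_P\,\mathrm H^2(P_{Z\mid X},\hat P_{Z\mid X})\le4\,\mathrm H^2(P,\hat P).$$
Apply this to $M_i$ and to $W_i$, each given its past. The triangle inequality and (P) then yield $\mathbb E[e(W_{i-1})]\le16\Lambda\Delta$.

Put $\tau=K^{r/b}\Delta$. We may assume $0<\tau\le1$. Markov's inequality and Theorem 1 give, for every $d$ and every $s>0$,
$$\sum_{t<K}\tilde{\mathbb P}^d\big(e(W_t)>s\big)\le C(\tau/s)^b .$$
Integrating this tail bound,
$$S_1:=\tilde{\mathbb E}^d\sum_{t<K}\sqrt{e(W_t)}\;\mathbb I\{e(W_t)>\tau\}\le C\sqrt\tau+C\tau^b\int_{\sqrt\tau}^1s^{-2b}\,ds\le C\tau^{\min\{b,1/2\}},$$
$$S_2:=\tilde{\mathbb E}^d\sum_{t<K}e(W_t)\,\mathbb I\{e(W_t)\le\tau\}\le C\int_0^\tau(\tau/s)^b\,ds\le C\tau .$$

Let $(1+x_i)^2$, with $x_i\ge-1$, be the stage-$i$ likelihood ratio of the fitted to the true counterfactual law. Given the past, $x_i$ has mean $-e_i$ and second moment at most $2e_i$, for some $e_i\in[0,e(W_{i-1})]$. Also,
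$$\Big(1-\prod_i(1+x_i)\Big)_+\le\Big|\sum_ix_i\Big|+4\sum_ix_i^2 .$$
This is immediate if some $x_i<-1/2$. Otherwise it follows from $\log(1+x)\ge x-x^2$.

The total variation distance between the two counterfactual laws is at most twice the mean of the left side. Split the sums according to whether $e(W_{i-1})>\tau$. Bound the first part termwise, and the second by orthogonality of the martingale differences $x_i+e_i$. The distance is at most $C(S_1+\sqrt{S_2}+S_2)$.

This bounds the error of the fitted value uniformly in $d$, and the regret is at most twice that error.

For maximum likelihood, apply Markov's inequality to the square root of each likelihood ratio. This gives $\mathbb P(\Delta>x)\le|\mathcal M|e^{-nx}$, so $\mathbb E\Delta\le(1+\log|\mathcal M|)/n$. Jensen's inequality finishes the proof. ∎

All lower bounds below use $y\equiv1$, $\pi\equiv1/2$, binary adherence, $g(1\mid w,0)=1$ and $g(1\mid w,1)=2/\Lambda$. These choices satisfy (P). Given the past, the event $A_i=M_i=1$ has probability $1/\Lambda$ under $\pi$, and at most $2/\Lambda$ in any trial.

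**Proof of Theorem 3.** *Construction.* Fix $x\in(0,1]$ and $s\in(0,1/4]$. Put $q_j=1/(2K)$ for $j<r$ and $q_r=x/(2K)$.

- If $\alpha>0$, let $\alpha_j=\alpha$ and $k_j=\lceil\log q_j/\log\alpha\rceil$.
- If $\alpha=0$, let $\alpha_j=q_j$ and $k_j=1$.

In both cases,
$$cq_j\le\alpha_j^{k_j}\le q_j,\qquad(\alpha_j/\Lambda)^{k_j}\le q_j^{1/\beta}.$$

The states are $\star$ and the pairs $(j,l)$ with $1\le j\le r$ and $0\le l<k_j$. Call $(j,0)$ the *base* of ladder $j$. Identify $(j,k_j)$ with $(j+1,0)$ for $j<r$, and $(r,k_r)$ with $\star$. Patients start at $(1,0)$. Model $\theta\in\{0,1\}$ has the following transitions.

- From $(j,l)$ with $A=M=1$, the patient moves to $(j,l+1)$ with probability $\alpha_j$, and otherwise to $(j,0)$. Any other value of $(A,M)$ causes failure.
- From $\star$, the patient returns to $(r,0)$ with probability $1/2+s$ if $A=\theta$, and $1/2-s$ if $A\ne\theta$. Otherwise the patient fails.

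Condition (D) holds with counting measure on the bases and $\star$. Any set with transition probability above $1-\kappa$ contains a base, so (S) holds.

*The counterfactual world.* Suppose $k_j\le K/(2r)$, and treat with $1$ throughout. A failed attempt at a ladder has mean length at most $1/(1-\alpha)$. One of the first $\lfloor(1-\alpha)K/(8r)\rfloor$ attempts succeeds with probability at least $cKq_j$. Given this, by Markov's inequality, the earlier attempts take at most $K/(4r)$ stages with probability at least $1/2$. So $\star$ is reached before stage $K$ with probability at least $cx$.

From $(r,0)$, the chance of reaching $\star$ within $K$ stages is at most $Kq_r\le1/2$. The optimal value is therefore at least $1/2$ at $(r,0)$, and at least $1/4$ at every live state.

Regret is the expected sum of the one-step losses relative to the optimal value function. For any policy, consider the first decision that is made at $\star$ or assigns treatment $0$. Such a decision occurs with probability at least $cx$, and the two models agree until it does. Its losses in the two models add to at least $s$. Hence the two regrets of any policy add to at least $csx$.

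*The data.* Each stage on a ladder is survived with probability $1/\Lambda$. So the expected number of attempts per arrival at a ladder is bounded, and each attempt succeeds with probability at most $q_j^{1/\beta}$. A patient therefore visits $\star$ at most $C(x/K^r)^{1/\beta}$ times in expectation. Each visit contributes at most $16s^2$ to the Kullback–Leibler divergence between the models. The total is at most $Cns^2(x/K^r)^{1/\beta}$.

Let $\tau=\min\{1,K^{r/\beta}/n\}$. Take $(x,s)=(1,c\sqrt\tau)$ if $\beta\ge1/2$, and $(x,s)=(\tau^\beta,c)$ otherwise. The assumptions on $K$ and $n$ ensure that $k_j\le K/(2r)$. For small $c$, Pinsker's inequality puts the two data laws within total variation distance $1/2$. The two expected regrets then add to at least $csx/2$, as required.

For a trial, each stage on a ladder is survived with probability at most $2/\Lambda$. The chain rule for divergence gives the same calculation with $\Lambda/2$. ∎

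**Proof of Theorem 4.** (a) Condition (S) holds with $\kappa=1-p_{r+1}$. Choose $k$ with $p_k<\alpha$, and let $B_0=2k/(\alpha-p_k)$.

Suppose $F_1,\dots,F_{j-1}$ have been chosen, and put $\mu=B_0\sum_{i<j}F_i$. If (D) fails for this $\mu$, choose $F_j\in\mathcal F$ and $E_j$ with $F_j(E_j)>\mu(E_j)+\alpha$. Then $F_i(E_j)\le1/B_0$ for $i<j$.

If the process reached $j=k$, the disjoint sets $E_j\setminus\bigcup_{l>j}E_l$ would have $F_j$-mass at least $\alpha-k/B_0>p_k$, which is impossible. So (D) holds with $B=kB_0$.

(b) Choose $F_j\in\mathcal F$ and disjoint sets $E_j$, for $0\le j<K$, with $F_j(E_j)\ge1-\Lambda^{-K}/K$. Let $W_0\sim F_0$. From $E_j$ with $j<K-1$, the next state has law $F_{j+1}$ if $A=M=1$. From $E_{K-1}$, it has law $F_0$ if $A=\theta$. Every other case leads to failure.

Except with probability $\Lambda^{-K}$, a patient alive at time $t<K$ is in $E_t$. Both optimal values are thus at least $1-\Lambda^{-K}$, while the two values of any one policy add to at most $1+2\Lambda^{-K}$. Its regrets add to at least $1/2$.

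A patient is treated in $E_{K-1}$ with probability at most $2\Lambda^{1-K}$ under $\pi$, and at most $2(\Lambda/2)^{1-K}$ in a trial. The two models agree until this happens. So the data laws are within total variation distance $1/2$, and the claim follows. ∎

**Proof of Theorem 5.** For $1<\sigma\le2$ and small $a>0$, define
$$\Psi(\zeta)=1+a\,\zeta\,(1-1/\zeta)^\sigma,\qquad|\zeta|\ge1 .$$
For $0<\theta<2\pi$, the number $\Psi(e^{i\theta})-1$ has modulus $a(2\sin(\theta/2))^\sigma$ and argument $\theta+\sigma(\pi-\theta)/2$. Hence $\Psi$ maps $|\zeta|>1$ conformally onto the exterior of a compact set $\Omega$. This set is star-shaped about $1$, where it has a corner of half-angle
$$\vartheta=\pi-\sigma\pi/2 .$$
For $\sigma=2$ it is a segment. Taking $4a\le\cos\vartheta$ puts $\Omega$ in the closed unit disc. Let $\Gamma_t$ be the image of the circle $|\zeta|=e^t$.

**(a)** Fix $1<\sigma<1/\chi$ with $1/\sigma<\chi+\eta$. Then $\vartheta>\max\{0,\ \pi/2-\pi/r\}$. Put $L=r!$.

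*Step 1: locating the eigenvalues.* We claim that for some $\rho_1\in(\alpha,1)$, every eigenvalue $\lambda$ of any $Q\in\mathcal Q$ with $|\lambda|\ge\rho_1$ satisfies $\lambda^L\in\Omega$.

If not, there are eigenvalues $\lambda_k\to\zeta$ with $|\zeta|=1$ and $\lambda_k^L\notin\Omega$. Apply Lemma 1 along a subsequence to eigenfunctions of norm one. Multiplication by $\zeta$ permutes the nonzero extreme points of $\Pi\ne\{0\}$, so $\zeta^L=1$.

Write $\lambda_k^L=e^{-s_k}$ with $s_k\to0$, and pass to a subsequence with $s_k/|s_k|\to e^{i\psi}$. Conjugating if necessary, we have $\vartheta\le\psi\le\pi/2$. Every power of $\lambda_k$ maps $\Pi_k$ into itself. Hence
$$\exp(-te^{i\psi})\,\Pi\subseteq\Pi\qquad\text{for all }t\ge0 .$$
This flow winds around $0$. So $\Pi$ is a polygon with $0$ in its interior and $q\le r$ vertices.

We now use the argument of Dmitriev and Dynkin. Order the vertices $x_j$ in the direction of the flow. In the triangle $(0,x_j,x_{j+1})$, let $\theta_j$ be the angle at $0$. The angle at $x_j$ is at least $\psi$, because the flow points into $\Pi$. The sine rule gives
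$$|x_j|/|x_{j+1}|\le\sin(\psi+\theta_j)/\sin\psi .$$
Multiply over $j$ and use the concavity of $\log\sin$. This gives $\sin(\psi+2\pi/q)\ge\sin\psi$. Hence $\psi\le\pi/2-\pi/q<\vartheta$, a contradiction.

*Step 2: approximating powers near $\Omega$.* For small $t$, we have $|z|\le1+Ct^\sigma$ on $\Gamma_t$. To see this, let $\zeta=e^t\zeta_0$ with $|\zeta_0|=1$. If $|\zeta_0-1|$ exceeds a large multiple of $t$, then $\Psi(\zeta)-1$ is within a small relative error of $\Psi(\zeta_0)-1$, so $\Psi(\zeta)$ lies in the unit disc. Otherwise $|\Psi(\zeta)-1|\le Ct^\sigma$.

Also,
$$\Psi'(\zeta)=a(1-1/\zeta)^{\sigma-1}\big(1+(\sigma-1)/\zeta\big)$$
has modulus between $ct$ and $C$ for $|\zeta|\ge e^{t/2}$. So $\Gamma_t$ is at distance at least $ct^2$ from both $\Omega$ and $\Gamma_{2t}$.

Take $t=K^{-1/\sigma}$. The Faber polynomials $\phi_k$, of degree $k$, are defined by
$$\frac{\Psi'(\zeta)}{\Psi(\zeta)-z}=\sum_{k\ge0}\phi_k(z)\,\zeta^{-k-1}.$$
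For $z$ inside $\Gamma_t$, integration over $|\zeta|=e^{2t}$ gives $|\phi_k(z)|\le Ct^{-2}e^{2tk}$. For $j\le K$, Cauchy's formula on $\Gamma_{3t}$ gives $z^j=\sum_kb_k\phi_k(z)$ with $|b_k|\le Ce^{-3tk}$.

Truncate this series at degree $N=\lceil C_1t^{-1}\log K\rceil$, with $C_1$ large. The result is a polynomial $P_j$ with
$$|z^j-P_j(z)|\le CK^{3-C_1}\qquad\text{inside }\Gamma_t .$$
It is bounded by $2$ on $\Omega$, which contains a fixed disc. Its coefficients therefore have absolute sum at most $C^N$.

*Step 3: passing to operators.* Write $K=Lj+N'$, where $C_2N\le N'<C_2N+L$, and put $P(\lambda)=\lambda^{N'}P_j(\lambda^L)$. Fix $\alpha<\rho<\rho_1<\rho_2<1$, and let $Q\in\mathcal Q$.

By Jensen's formula, the function $\varphi$ of Lemma 2 has at most $k_0\le C$ zeros $z_l$ in $|z|\le1/\rho_1$. Dividing them out and applying Harnack's inequality gives $|\varphi(z)|\ge c\prod_l|z-z_l|$ on $|z|\le1/\rho_2$.

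Let $G$ be the union of the disc $|\lambda|<\rho_2$ and the discs of radius $c't^2$ around the eigenvalues $1/z_l$, with $c'$ small. It contains the spectrum of $Q$. Its boundary has length at most $C$, and on it the resolvent has norm at most $Ct^{-2k_0}\le CK^{2k_0}$.

On the small discs, Steps 1 and 2 show that $\lambda^L$ lies inside $\Gamma_t$. There $|\lambda|^{N'}\le C$, so $|\lambda^K-P(\lambda)|\le CK^{3-C_1}$. On the large disc, the difference is at most $\rho_2^K+\rho_2^{N'}C^N\le2e^{-N}$, provided $C_2$ is large. Taking $C_1=2k_0+5$, Cauchy's formula gives
$$\|Q^K-P(Q)\|\le1/K\qquad\text{for all }Q\in\mathcal Q .$$

Let $c_i$ be the real part of the coefficient of $\lambda^i$ in $P$. With $Q_u$ the kernel (1), we have $\mathbb E\hat V_i=\mathbb E[\nu_UQ_U^iy]$ and $V(d)=\mathbb E[\nu_UQ_U^Ky]$. So the bias is at most $1/K$. The degree of $P$ is $O(K^{1/\sigma}\log K)$, so each patient contributes at most $\exp(O(K^{1/\sigma}\log K))$ in absolute value. This proves (a).

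**(b)** Take $\sigma=2$ if $r\le2$. Otherwise take $1/\chi<\sigma<2$ with $1/\sigma>\chi-\eta$.

*Step 1: a lower bound on degree.* We claim that for some $\varepsilon>0$, any real polynomial $P$ of degree at most $N$ with
$$\|(R^K-P(R))\mathbf 1\|_\infty\le\varepsilon\qquad\text{for all substochastic }r\times r\text{ matrices }R \tag{4}$$
has $N\ge cK^{1/\sigma}$.

We first show that (4) implies $|z^K-P(z)|\le C\varepsilon$ on $\Omega$, for small $a$. If $r\le2$, use $R=zI$.

If $r\ge3$, let $R_0$ be the cyclic shift matrix with its $(r,1)$ entry reduced to $s^r$, where $s<1$. It has eigenvalue $\lambda=se^{2\pi i/r}$ with left eigenvector $(\lambda^{-j})_{j=1}^r$, whose entries have a nonzero sum. Take $R=xI+x'R_0$ with $x,x'\ge0$ and $x+x'\le1$, and pair (4) with this eigenvector and its conjugate. We obtain $|z^K-P(z)|\le C\varepsilon$ on the quadrilateral with vertices $0,\lambda,1,\bar\lambda$. As $s\to1$, its half-angle at $1$ tends to $\pi/2-\pi/r>\vartheta$. So it contains $\Omega$ for a fixed $s$ near $1$ and small $a$.

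Choose $\varepsilon$ with $C\varepsilon\le1/8$. Then $|P|\le2$ on $\Omega$, and $P(1)-P(1-1/K)>1/3$.

The rest is Szegő's (1925) inequality at a corner. The maximum principle gives $|P(\Psi(\zeta))|\le2|\zeta|^N$. The disc $|z-1|\le cN^{-\sigma}$ lies inside $\Gamma_{1/N}$, so $|P|\le2e$ on it. Hence $|P'|\le CN^\sigma$ on the disc of half that radius. This forces $K\le CN^\sigma$ and proves the claim.

*Step 2: matching moments.* Take $N=\lfloor cK^{1/\sigma}\rfloor$ with $c$ small. Consider the functions $S_t(j,R)=(R^t\mathbf 1)_j$ on the compact set of pairs $(j,R)$. By Step 1, $S_K$ is at distance at least $\varepsilon$ from the span of $S_0\equiv1,S_1,\dots,S_N$.

As in Lepski et al. (1999), the Hahn–Banach and Riesz theorems now give two probability laws for $(j,R)$. Under them the means of $S_0,\dots,S_N$ agree, and the means of $S_K$ differ by at least $2\varepsilon$.

*Step 3: hiding the chain.* We use a random partition, in the spirit of Robins and Ritov (1997). Divide $\mathfrak X=[0,1)$ into $J$ equal cells, and each cell into $r$ equal pieces. Let $U$ consist of $(j,R)$ and, for each cell, an independent uniformly random labeling of its pieces by $1,\dots,r$.

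The patient starts with label $j$. Whenever $A=M=1$, the label moves according to $R$, and the missing mass causes failure. Any other value of $(A,M)$ causes failure. At each time, $W_t$ is drawn uniformly from the pieces that carry the current label.

Condition (D) holds with $\mu$ equal to $r$ times Lebesgue measure. Condition (S) holds because each transition law is a submixture of $r$ fixed laws, and $\kappa\le1/2$. The value of $d\equiv1$ is the mean of $S_K$, so it differs by at least $2\varepsilon$ between the two models.

Any trial can be simulated from the records the patients would have if always treated. The cells a patient visits are independent and uniform. Unless two of them coincide, which has probability at most $(K+1)^2/J$, the states carry no information about the labels. The law of the record then depends on the model only through the means of the $S_t$. The two models can therefore be coupled so that the records agree, unless the patient adheres more than $N$ times in a row.

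The total variation distance between the data laws is thus at most
$$n(2/\Lambda)^N+2n(K+1)^2/J .$$
For $n\le\exp(K^{\chi-\eta})$ and large $K$ and $J$, this is below $1/2$. Every estimator then has expected absolute error at least $\varepsilon/2$ in one of the two models. ∎
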